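\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\II{\boldsymbol{I}}
\def\YY{\boldsymbol{Y}}
\def\pp{\boldsymbol{p}}
\def\xx{\boldsymbol{x}}
\def\yy{\boldsymbol{y}}
\def\zz{\boldsymbol{z}}
\def\uu{\boldsymbol{u}}
\def\ww{\boldsymbol{w}}
\def\ee{\boldsymbol{e}}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\BBB{\mathcal{B}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Negative dependence of optimal Bernoulli couplings\\ and Sampford sampling on matroids}
\author{Claude}
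\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the costs on $\{0,1\}^d$ whose expectation is minimized by a negatively dependent vector in every feasible Fr\'echet class. They are the $M^\natural$-convex costs. For these costs we construct a minimizer that is $\Sigma$-countermonotonic and negatively related: each component has non-positive covariance with every increasing function of the others. In particular, every point of every matroid base polytope is the mean of a negatively related random basis. The distribution is explicit and reduces to Sampford's design for uniform matroids. For an arbitrary cost, the construction gives a minimizer with a dimension-free Gaussian upper tail for convex Lipschitz functions. The constant is the maximal Hamming length of an edge of the subdivision induced by the cost, and it is optimal, uniformly over the marginals, within a factor of four.
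\end{abstract}

\noindent\textbf{MSC2020 subject classification}: Primary 60E15, 60E05; secondary 05B35, 62D05.

\section{Introduction}

Negative dependence has two meanings. In risk aggregation and optimal transport, a vector is extremally negatively dependent when it minimizes a cost among all vectors with the same marginals \cite{PW}. In probability and in the analysis of algorithms, negative dependence refers to correlation inequalities, such as negative association \cite{JP}, and to the strongly Rayleigh property \cite{BBL}. A vector of the first kind can have positively correlated components, so one would like to know when the two requirements can be met together \cite{KLW}.

Cossette, Marceau, Mutti and Semeraro \cite{CMMS} answered this question for Bernoulli marginals and convex functions of the total sum. The vectors minimizing all these costs are the $\Sigma$-countermonotonic ones, and the one with maximum entropy is strongly Rayleigh. In this paper we consider all costs. We allow the value $+\infty$, so constraints on the support are included.

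The central constrained case asks for a negatively dependent random basis of a matroid with prescribed marginals. The approach of \cite{CMMS} does not extend to it: the maximum entropy distribution can have a positive correlation \cite{SW}, and a strongly Rayleigh distribution need not exist \cite{Branden}. Pipage and swap rounding \cite{CCPV,CVZ} work on every matroid and give negative supermodular dependence. Qiu and Singla \cite{QS} studied a stronger property, weak negative regression, and left open whether it can be achieved on every matroid. For Bernoulli vectors this is the classical property of being \emph{negatively related} \cite{BHJ}. Negatively associated distributions on all matroids were announced earlier in \cite{PSV}, but to our knowledge that argument is incomplete.

Our first result, Theorem~\ref{thm:coupling}, concerns a construction. We maximize a linear function minus the cost over the cube, drawing the linear function from a suitable log-concave density. The maximizer has exactly the required marginals, with no parameter to fit. Moreover, its two conditional distributions given any one component can be coupled along the edges of the subdivision induced by the cost.

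Our second result, Theorem~\ref{thm:main}, characterizes the costs that always have a negatively dependent minimizer. If a minimizer with non-positive pairwise correlations exists for all feasible marginals, the cost is $M^\natural$-convex. Conversely, every $M^\natural$-convex cost has a minimizer that is both $\Sigma$-countermonotonic and negatively related. The equivalence at the level of pairwise correlations essentially follows from \cite{CVZ} and discrete convex analysis \cite{Murota}. The new part is negative relation, which settles the existence question for matroids (Corollary~\ref{cor:matroid}). We do not decide whether negative association can always be achieved.

Our third result, Theorem~\ref{thm:conc}, gives concentration inequalities for nonlinear functions of these minimizers. Such inequalities are known for strongly Rayleigh distributions \cite{PP,AP} and for maximum entropy distributions on matroids \cite{CGM}. Ours hold for every cost, with constants depending only on the length of the longest edge. They comprise an upper tail bound of Talagrand type for convex functions and a two-sided Bernstein inequality for functions with bounded differences. In the $M^\natural$-convex case we also obtain the Poisson upper tail bound for increasing submodular functions, and all these inequalities hold for the same negatively related distribution.

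The construction has geometric antecedents. Its output is a moment measure in the sense of \cite{CEK}, and the associated integration by parts was used for Stein kernels in \cite{Fathi}. For a cost that only imposes a constraint, it gives the Wachspress coordinates of a polytope \cite{Warren}, whose relation to weights on the edges appears in \cite{Izmestiev,Winter}. Our contribution is to derive negative dependence and concentration on the cube from this structure.

Sections~\ref{sec:neg} and~\ref{sec:ext} collect what we need on negative dependence and optimal couplings. Section~\ref{sec:main} contains the construction, the characterization and the case of matroids. Section~\ref{sec:conc} treats concentration and ends with a path from independence towards optimality.

\section{Negative dependence}\label{sec:neg}

For $\pp\in[0,1]^d$, the Fr\'echet class $\BBB_d(\pp)$ consists of the distributions on $\{0,1\}^d$ with mean $\pp$. We also write $\II\in\BBB_d(\pp)$ for a random vector with such a distribution, and $\II^\perp$ for the one with independent components. The canonical basis of $\RR^d$ is $\ee_1,\dots,\ee_d$. We put $x_\bullet=\sum_i x_i$ and $p(A)=\sum_{i\in A}p_i$, and we identify $\xx\in\{0,1\}^d$ with the set $\{i:x_i=1\}$.

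\begin{definition}
A vector $\II\in\BBB_d(\pp)$ is
\begin{enumerate}
\item \emph{pairwise negatively correlated} (p-NC) if $\Cov(I_i,I_j)\le0$ for $i\ne j$;
\item \emph{negatively supermodular dependent} (NSD) if $E[\psi(\II)]\le E[\psi(\II^\perp)]$ for every supermodular $\psi$;
\item \emph{negatively related} if $\Cov(I_i,g(I_j:j\ne i))\le0$ for every $i$ and every increasing $g$;
\item \emph{negatively associated} (NA) if increasing functions of disjoint sets of components have non-positive covariance;
\item \emph{strongly Rayleigh} if $E[\prod_i z_i^{I_i}]\ne0$ whenever all the $z_i$ have positive imaginary part.
\end{enumerate}
\end{definition}

Each property implies the preceding one. That strongly Rayleigh vectors are NA is proved in \cite{BBL}. The only other implication needing an argument is that negative relation implies NSD; see \cite{QS}. Take $\II^\perp$ independent of $\II$, and replace $I_i$ by $I_i^\perp$ for $i=1,\dots,d$ in turn. At step $i$, the expectation of $\psi$ changes by
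\[
-E\big[(I_i-p_i)\,\Delta_i\psi(I_1^\perp,\dots,I_{i-1}^\perp,I_{i+1},\dots,I_d)\big],
\]
where $\Delta_i\psi$ is the increment of $\psi$ in coordinate $i$. This change is non-negative because $\Delta_i\psi$ is increasing.

\section{Extremal negative dependence}\label{sec:ext}

A \emph{cost} is a function $\phi:\{0,1\}^d\to\RR\cup\{+\infty\}$ whose domain $\dom\phi=\{\phi<\infty\}$ is non-empty. A vector $\pp$ is \emph{feasible} if $\pp\in\conv(\dom\phi)$. For feasible $\pp$, an \emph{optimal coupling} is a minimizer of $E[\phi(\II)]$ over $\BBB_d(\pp)$. The \emph{indicator cost} of a set $C\subseteq\{0,1\}^d$ equals $0$ on $C$ and $+\infty$ elsewhere.

A vector $\II$ is \emph{$\Sigma$-countermonotonic} if $\sum_{i\in A}I_i$ and $\sum_{i\notin A}I_i$ are countermonotonic for every $A$. By Theorem~4.1 of \cite{CMMS}, a vector $\II\in\BBB_d(\pp)$ has this property exactly when $I_\bullet\in\{m,m+1\}$ almost surely, where $m=\lfloor p_\bullet\rfloor$. These vectors are the optimal couplings for the cost $x_\bullet^2$. For a general cost, the role of the two levels is played by the following sets.

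\begin{definition}
A \emph{cell} of $\phi$ is the set $C(\yy)$ of maximizers of $\langle\yy,\xx\rangle-\phi(\xx)$ over $\xx\in\{0,1\}^d$, for some $\yy\in\RR^d$. An \emph{edge} of $\phi$ is a cell with exactly two points. An edge $\{\xx,\xx'\}$ is \emph{elementary} if $\xx-\xx'$ has the form $\pm\ee_i$ or $\ee_i-\ee_j$. We denote by $k(\phi)$ the largest Hamming distance between the two points of an edge, with $k(\phi)=1$ if there is no edge.
\end{definition}

The edges of the indicator cost of $C$ correspond to the edges of the polytope $\conv C$.

\begin{lemma}\label{lem:cells}
Let $\phi$ be a cost.
\begin{enumerate}
\item The points of a cell $C$ that lie on a non-empty face of $\conv C$ form a cell.
\item If $C$ is a cell and $\pp\in\conv C$, the optimal couplings are exactly the elements of $\BBB_d(\pp)$ supported on $C$.
\item Every feasible $\pp$ lies in the relative interior of $\conv C$ for some cell $C$.
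\end{enumerate}
\end{lemma}

\begin{proof}
If $\uu$ exposes the face of $\conv C(\yy)$, its points form $C(\yy+\varepsilon\uu)$ for small $\varepsilon>0$. This proves Point~1. For $\II\in\BBB_d(\pp)$ we have
\[
E[\phi(\II)]\ge\langle\yy,\pp\rangle-\max_{\xx}\{\langle\yy,\xx\rangle-\phi(\xx)\},
\]
with equality if and only if $\II\in C(\yy)$ almost surely. This proves Point~2. By linear programming duality, equality holds for an optimal coupling and some $\yy$, so $\pp\in\conv C(\yy)$. Point~3 follows by applying Point~1 to the smallest face containing $\pp$.
\end{proof}

\begin{definition}
A cost $\phi$ is \emph{$M^\natural$-convex} if, for all $\xx,\xx'\in\dom\phi$ and all $i$ with $x_i>x_i'$, there is $\uu\in\{\ee_i\}\cup\{\ee_i-\ee_j:x_j<x_j'\}$ such that
\[
\phi(\xx-\uu)+\phi(\xx'+\uu)\le\phi(\xx)+\phi(\xx').
\]
\end{definition}

Examples are the sums $\sum_A g_A(\sum_{i\in A}x_i)$, where the $g_A$ are convex and any two of the sets $A$ are nested or disjoint. Others are the negatives of matroid rank functions, and the indicator costs of the bases or of the independent sets of a matroid. A finite cost is $M^\natural$-convex exactly when $-\phi$ is a gross substitutes valuation. We refer to \cite{Murota} for these facts.

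A cost is $M^\natural$-convex if and only if all its cells are generalized matroids \cite[Chapter~6]{Murota}. Generalized matroids are in turn characterized by the edge directions of their convex hulls \cite{GGMS,Fujishige}. We use these known results in the following form.

\begin{proposition}\label{prop:edges}
A cost is $M^\natural$-convex if and only if all its edges are elementary.
\end{proposition}

We also need the standard fact that this structure survives restriction to two levels.

\begin{lemma}\label{lem:slab}
Let $C\subseteq\{0,1\}^d$ be such that all edges of $P=\conv C$ are elementary, and let $m$ be an integer. Then the vertices of $P'=P\cap\{m\le x_\bullet\le m+1\}$ belong to $C$, and the edges of $P'$ are elementary.
\end{lemma}

\begin{proof}
A vertex of $P'$ that is not a vertex of $P$ is a point where a bounding hyperplane crosses the relative interior of an edge of $P$. There is no such point, because $x_\bullet$ changes by at most one along an edge. An edge of $P'$ that is not an edge of $P$ is a transversal section of a two-dimensional face of $P$ by a bounding hyperplane. The direction space of that face is spanned either by $\ee_i,\ee_j$ or by $\ee_l,\ee_i-\ee_j$. In both cases the section is parallel to $\ee_i-\ee_j$.
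\end{proof}

\section{Main results}\label{sec:main}

\subsection{A distribution with prescribed marginals}

Fix a cost $\phi$ and a point $\pp$ in the relative interior of $\conv(\dom\phi)$. Define
\begin{equation}\label{eq:V}
V(\yy)=\max_{\xx\in\dom\phi}\{\langle\yy,\xx-\pp\rangle-\phi(\xx)\}.
\end{equation}
Let $K$ be the subspace orthogonal to all the vectors $\xx-\pp$, $\xx\in\dom\phi$. Every term in \eqref{eq:V} is well defined on $\mathcal{Y}=\RR^d/K$, which we equip with a Lebesgue measure. For a finite cost, $\mathcal{Y}=\RR^d$. Since $\pp$ is in the relative interior, $\max_{\xx\in\dom\phi}\langle\yy,\xx-\pp\rangle>0$ for every non-zero $\yy\in\mathcal{Y}$. Hence $V$ grows linearly and $e^{-V}$ is integrable.

\begin{definition}\label{def:sampford}
Let $\YY$ have density proportional to $e^{-V}$ on $\mathcal{Y}$. The \emph{Sampford vector} of $(\phi,\pp)$ is the point $\II$ attaining the maximum in \eqref{eq:V} at $\yy=\YY$.
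\end{definition}

Ties between terms of \eqref{eq:V} occur on finitely many hyperplanes, so $\II$ is almost surely unique. Example~\ref{ex:sampford} explains the name.

If $p_i\in\{0,1\}$, then $x_i=p_i$ throughout $\dom\phi$. Otherwise both values of $x_i$ occur. In that case, for $b\in\{0,1\}$, let $V_{i,b}$ be the maximum in \eqref{eq:V} restricted to $x_i=b$, and let $\II^{i,b}$ be the point attaining it at $\YY$. The \emph{margin} of coordinate $i$ is
\[
M_i=V_{i,1}(\YY)-V_{i,0}(\YY).
\]
Thus $\II=\II^{i,1}$ if $M_i>0$, and $\II=\II^{i,0}$ if $M_i<0$. The same thresholds appear in the isolation lemma of \cite{MVV}. We set $M_i=+\infty$ if $p_i=1$ and $M_i=-\infty$ if $p_i=0$.

\begin{theorem}\label{thm:coupling}
Let $\II$ be the Sampford vector of $(\phi,\pp)$. Then $\II\in\BBB_d(\pp)$, and the following statements hold for every $i$ with $0<p_i<1$.
\begin{enumerate}
\item For $b\in\{0,1\}$, the vector $\II^{i,b}$ has the conditional distribution of $\II$ given $I_i=b$.
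\item Almost surely, $\{\II^{i,0},\II^{i,1}\}$ is an edge of $\phi$.
\item Given $\II$, the variable $|M_i|$ is exponential with rate $|I_i-p_i|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i$ with $0<p_i<1$. Then $\ee_i$ is non-zero in $\mathcal{Y}$. Write $\yy=\zz+s\ee_i$, with $\zz$ in a fixed complement of $\RR\ee_i$. All the terms with $x_i=b$ have the same slope in $s$, so
\[
V_{i,b}(\zz+s\ee_i)=V_{i,b}(\zz)+(b-p_i)s .
\]
In particular, the two restricted maximizers depend only on $\zz$, and they are unique for almost every $\zz$.

The margin at $\yy$ is $t=s+V_{i,1}(\zz)-V_{i,0}(\zz)$. The change of variables $(\zz,s)\mapsto(\zz,t)$ preserves Lebesgue measure, and
\[
V(\yy)=V_{i,0}(\yy)+t^+=\big[(1-p_i)V_{i,0}(\zz)+p_iV_{i,1}(\zz)\big]+t^+-p_it .
\]
The density of $\YY$ therefore factorizes. The margin $M_i$ is independent of the pair $(\II^{i,0},\II^{i,1})$, and its density is
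\begin{equation}\label{eq:laplace}
p_i(1-p_i)\,e^{-(1-p_i)t}\quad(t>0),\qquad p_i(1-p_i)\,e^{p_it}\quad(t<0).
\end{equation}
Hence $\PP(I_i=1)=\PP(M_i>0)=p_i$. Points~1 and~3 follow from the independence and from \eqref{eq:laplace}, because $\II$ is a function of the pair and of the sign of $M_i$.

At the point of the line $\zz+\RR\ee_i$ where $t=0$, the two restricted maxima are equal. The maximizers there are exactly $\II^{i,0}$ and $\II^{i,1}$, which proves Point~2.
\end{proof}

\subsection{Characterization of negatively dependent optimality}

\begin{theorem}\label{thm:main}
For a cost $\phi$, the following statements are equivalent:
\begin{enumerate}
\item $\phi$ is $M^\natural$-convex.
\item For every feasible $\pp$, some optimal coupling is p-NC.
\item For every feasible $\pp$, some optimal coupling is $\Sigma$-countermonotonic and negatively related.
\end{enumerate}
\end{theorem}

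\begin{proof}
Statement 3 implies Statement 2. Assume Statement 2, let $\{\xx,\xx'\}$ be an edge, and put $\uu=\xx-\xx'$. By Lemma~\ref{lem:cells}, the only optimal coupling for $\pp=(\xx+\xx')/2$ is uniform on $\{\xx,\xx'\}$. Its covariances are $u_iu_j/4$. Therefore $\uu$ has at most one entry equal to $1$ and at most one equal to $-1$. Proposition~\ref{prop:edges} gives Statement 1.

Assume Statement 1 and let $\pp$ be feasible. Take a cell $C$ with $\pp\in\conv C$. The edges of $\conv C$ are edges of $\phi$ by Lemma~\ref{lem:cells}, so they are elementary. Apply Lemma~\ref{lem:slab} with $m=\lfloor p_\bullet\rfloor$, and let $C^*$ be the vertex set of the smallest face of $P'$ containing $\pp$. Then $C^*\subseteq C$, the edges of $\conv C^*$ are elementary, and $\pp$ is in its relative interior.

Let $\II$ be the Sampford vector of the indicator cost of $C^*$ and $\pp$. It belongs to $\BBB_d(\pp)$ and is supported on $C$, so it is optimal for $\phi$. Its sum lies in $\{m,m+1\}$, so it is $\Sigma$-countermonotonic. If $0<p_i<1$, Theorem~\ref{thm:coupling} shows that almost surely
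\[
\II^{i,1}-\II^{i,0}\in\{\ee_i\}\cup\{\ee_i-\ee_j:j\ne i\}.
\]
Thus $I_j^{i,1}\le I_j^{i,0}$ for all $j\ne i$. For an increasing function $g$ that does not depend on coordinate $i$, we conclude that
\[
\Cov(I_i,g(\II))=p_i(1-p_i)\,E\big[g(\II^{i,1})-g(\II^{i,0})\big]\le0 .
\]
If $p_i\in\{0,1\}$, this covariance is zero. Hence $\II$ is negatively related.
\end{proof}

\begin{example}
Supermodularity of the cost is not enough. For $\phi(\xx)=(2x_1+x_2+x_3)^2$ and $\pp=(\frac12,\frac12,\frac12)$, Jensen's inequality shows that the only optimal coupling has $I_2=I_3=1-I_1$. It is not p-NC.
\end{example}

\subsection{Matroids and the strongly Rayleigh property}

Applying Theorem~\ref{thm:main} and its proof to the indicator cost of the bases of a matroid gives the following result.

\begin{corollary}\label{cor:matroid}
For every matroid on $\{1,\dots,d\}$ and every $\pp$ in its base polytope, there is a negatively related random basis $\II\in\BBB_d(\pp)$. For each $i$ with $0<p_i<1$, its conditional distributions given $I_i=1$ and given $I_i=0$ can be coupled so that the two bases differ by a single exchange.
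\end{corollary}

A face of a base polytope is a product of base polytopes of connected matroids, and on a product the density $e^{-V}$ factorizes. The next formula therefore describes the distribution in all cases. Sums of this kind also occur in the Hepp bound for Feynman integrals \cite{Panzer}.

\begin{proposition}\label{prop:formula}
Consider a connected matroid of rank $r\ge1$, and let $\pp$ be in the relative interior of its base polytope. For the indicator cost of its bases, the Sampford vector satisfies
\begin{equation}\label{eq:formula}
\PP(\II=B)\ \propto\ \prod_{i\in B}p_i\sum_{(b_1,\dots,b_r)}\ \prod_{l=1}^{r-1}\frac{1}{l-p(F_l)}
\end{equation}
for every basis $B$. The sum is over the orderings of $B$, and $F_l$ is the flat spanned by $b_1,\dots,b_l$.
\end{proposition}

\begin{proof}
By connectedness, $K$ consists of the constant vectors and $p(F_l)<l$ for $1\le l<r$. We may parametrize $\mathcal{Y}$ by setting any one coordinate to zero, and all these choices give the same Lebesgue measure.

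Suppose that $y_{b_1}>\dots>y_{b_r}=0$, and put $F_0=\varnothing$. By the greedy algorithm, $B$ is the unique basis of maximal weight if and only if $y_j<y_{b_l}$ for every $l$ and every $j\in F_l\setminus(F_{l-1}\cup B)$. On this region $V(\yy)=\sum_l y_{b_l}-\langle\yy,\pp\rangle$. Integrating $e^{-V}$ over the coordinates $j\notin B$ gives $\prod_{j\notin B}p_j^{-1}$ times
\[
\exp\Big(-\sum_{l=1}^r y_{b_l}\big(1-p(F_l\setminus F_{l-1})\big)\Big)
=\exp\Big(-\sum_{l=1}^{r-1}(y_{b_l}-y_{b_{l+1}})\big(l-p(F_l)\big)\Big).
\]
Now integrate over the $r-1$ positive gaps, sum over the orderings, and multiply by the constant $\prod_{j=1}^dp_j$.
\end{proof}

\begin{example}\label{ex:sampford}
Let $\pp\in(0,1)^d$ have integer sum $r$, and take the uniform matroid. Then $l-p(F_l)=q_{b_1}+\dots+q_{b_l}$ for $l<r$, where $q_i=1-p_i$. By induction on $r$, the sum over orderings of $\prod_{l=1}^r(q_{b_1}+\dots+q_{b_l})^{-1}$ equals $\prod_{i\in B}q_i^{-1}$. Thus \eqref{eq:formula} becomes
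\[
\PP(\II=B)\ \propto\ \Big(\sum_{i\in B}(1-p_i)\Big)\prod_{i\in B}\frac{p_i}{1-p_i}.
\]
This is Sampford's design \cite{Sampford}, which is strongly Rayleigh \cite{BJ}.
\end{example}

\begin{example}
Take the spanning trees of the complete graph on four vertices, with all $p_i=\frac12$. By \eqref{eq:formula}, each of the four stars has probability $\frac{6}{84}$ and each of the twelve paths has probability $\frac{5}{84}$. The covariance is $-\frac{5}{84}$ for two adjacent edges of the graph and $-\frac{1}{84}$ for two disjoint ones.
\end{example}

\begin{example}
The binary matroid $S_8$ has $48$ bases. It has two elements that belong to $28$ and $20$ bases, respectively, and together to $12$ \cite{SW}. The uniform distribution on the bases maximizes the entropy for its own marginals. Since $12\cdot48>28\cdot20$, it is not p-NC. The Sampford vector with the same marginals is negatively related.
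\end{example}

The strongly Rayleigh property cannot be added to Theorem~\ref{thm:main}, whatever construction is used. This follows from known results.

\begin{proposition}
No strongly Rayleigh distribution on the bases of the Fano matroid has all its marginal means equal to $\frac37$, although these marginals are feasible.
\end{proposition}

\begin{proof}
The uniform distribution on the bases has these marginals. Suppose that a strongly Rayleigh distribution has them too. Its support is the set of bases of a matroid \cite[Theorem~7.1]{COSW}. That matroid is connected, because $p(A)=3|A|/7$ is not an integer for $0<|A|<7$. A connected matroid whose bases are all bases of a binary matroid on the same ground set coincides with that binary matroid \cite{Lucas}. But the set of all bases of the Fano matroid is not the support of a strongly Rayleigh distribution \cite{Branden}.
\end{proof}

\begin{remark}
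For a matroid, the greedy algorithm computes both $V(\yy)$ and the maximizer. Sampling $\II$ thus reduces to sampling an explicit log-concave density, for which general approximate algorithms exist \cite{LV}. We do not analyze their running time here.
\end{remark}

\section{Concentration in the class of optimal couplings}\label{sec:conc}

Let $\II$ be the Sampford vector of $(\phi,\pp)$ and put $k=k(\phi)$. The \emph{regret} of a point $\xx\in\dom\phi$ is the non-negative random variable
\[
R(\xx)=\langle\YY,\II-\xx\rangle+\phi(\xx)-\phi(\II).
\]
The first lemma shows that margins add up to a lower bound on the regret.

\begin{lemma}\label{lem:regret}
Almost surely, for every $\xx\in\dom\phi$,
\begin{equation}\label{eq:regret}
R(\xx)\ge\frac1k\sum_{i:\,x_i\ne I_i}|M_i| .
\end{equation}
If $\phi$ is $M^\natural$-convex, then also $R(\xx)\ge\sum_{i\in\II\setminus\xx}M_i$, and the margins $(M_i:i\in\II)$ are conditionally independent given $\II$.
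\end{lemma}

\begin{proof}
Consider the polyhedron $\conv\{(\xx,\phi(\xx)):\xx\in\dom\phi\}+\RR_+(\boldsymbol 0,1)$. Its vertices are the points $(\xx,\phi(\xx))$. Its bounded edges correspond to the edges of $\phi$, and its unbounded edges are vertical. Let $\{\II,\xx^e\}$ range over the edges of $\phi$ at $\II$. The tangent cone at a vertex is generated by the edge directions. Hence, for each $\xx\in\dom\phi$, there are $\lambda_e\ge0$ with
\begin{equation}\label{eq:cone}
\xx-\II=\sum_e\lambda_e(\xx^e-\II),\qquad
\phi(\xx)-\phi(\II)\ge\sum_e\lambda_e\big(\phi(\xx^e)-\phi(\II)\big).
\end{equation}
It follows that $R(\xx)\ge\sum_e\lambda_eR(\xx^e)$.

For fixed $i$, all the non-zero numbers $x^e_i-I_i$ equal $1-2I_i$. The first relation in \eqref{eq:cone} therefore gives
\begin{equation}\label{eq:conformal}
\sum_{e:\,x^e_i\ne I_i}\lambda_e=\mathbf 1\{x_i\ne I_i\}.
\end{equation}
By the definition of the margin, $R(\xx^e)\ge|M_i|$ whenever $x_i^e\ne I_i$. There are at most $k$ such indices, so $R(\xx^e)\ge k^{-1}\sum_{i:\,x_i^e\ne I_i}|M_i|$. Summing with the weights $\lambda_e$ and using \eqref{eq:conformal} proves \eqref{eq:regret}.

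Now let $\phi$ be $M^\natural$-convex. Each set $\II\setminus\xx^e$ has at most one element, so $R(\xx^e)\ge\sum_{i\in\II\setminus\xx^e}M_i$. The same summation proves the second bound.

For independence, fix $B\in\dom\phi$, and let $N_B\subseteq\mathcal{Y}$ be the region where $B$ is the unique maximizer. By \eqref{eq:cone}, it is defined by the inequalities
\[
r_e(\yy):=\langle\yy,B-\xx^e\rangle+\phi(\xx^e)-\phi(B)>0
\]
for the edges $\{B,\xx^e\}$. Let $B'=\{i\in B:p_i<1\}$. For $i\in B'$, lowering $y_i$ by $s$ lowers $r_e$ by $s$ if $i\notin\xx^e$, and otherwise leaves it unchanged. The margin is the amount by which $y_i$ can be lowered before leaving $N_B$, so $M_i=\min\{r_e:i\notin\xx^e\}$ on $N_B$.

Each $\xx^e$ omits at most one element of $B$. Therefore, for $s_i\ge0$, the part of $N_B$ where $M_i>s_i$ for all $i\in B'$ is the translate $N_B+\sum_{i\in B'}s_i\ee_i$. This translation increases $V$ by $\sum_{i\in B'}(1-p_i)s_i$. Hence
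\[
\PP(M_i>s_i\text{ for all }i\in B'\mid\II=B)=\prod_{i\in B'}e^{-(1-p_i)s_i}.
\]
The margins with $i\in B\setminus B'$ are constant.
\end{proof}

The second lemma is an infimum convolution inequality. The method of obtaining such inequalities from log-concavity is due to Maurey \cite{Maurey} and to Bobkov and Ledoux \cite{BL}. We use Pr\'ekopa's theorem \cite{Prekopa}: integrating a log-concave function over some of its variables gives a log-concave function.

\begin{lemma}\label{lem:prekopa}
For every $f:\dom\phi\to\RR$,
\[
E\Big[\exp\Big(\min_{\xx\in\dom\phi}\{f(\xx)+R(\xx)\}\Big)\Big]\le\exp\big(E[f(\II)]\big).
\]
\end{lemma}

\begin{proof}
Let $V_t$ be the function \eqref{eq:V} for the cost $\phi+tf$, and put $Z(t)=\int_{\mathcal{Y}}e^{-V_t}$. As a maximum of affine functions, $V_t(\yy)$ is jointly convex in $(t,\yy)$. Thus $\log Z$ is concave. Almost surely, the derivative of $V_t(\YY)$ at $t=0$ is $-f(\II)$, and $|V_t-V_0|\le|t|\max|f|$. By dominated convergence, $(\log Z)'(0)=E[f(\II)]$. Concavity gives
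\[
E\big[e^{V_0(\YY)-V_1(\YY)}\big]=Z(1)/Z(0)\le e^{E[f(\II)]}.
\]
Finally, $V_0(\YY)-V_1(\YY)=\min_{\xx}\{f(\xx)+R(\xx)\}$.
\end{proof}

\begin{proposition}\label{prop:master}
Let $f:\dom\phi\to\RR$ and $a_1,\dots,a_d:\dom\phi\to[0,\infty)$ satisfy
\[
f(\xx)-f(\xx')\le\sum_{i:\,x_i\ne x_i'}a_i(\xx)\qquad\text{for all }\xx,\xx'\in\dom\phi.
\]
Then
\begin{equation}\label{eq:master}
E\Big[\exp\Big(f(\II)-E[f(\II)]-\frac k2\sum_{i=1}^d|I_i-p_i|\,a_i(\II)^2\Big)\Big]\le1 .
\end{equation}
\end{proposition}

\begin{proof}
By the hypothesis and \eqref{eq:regret},
\[
\min_{\xx}\{f(\xx)+R(\xx)\}\ge f(\II)-\sum_{i=1}^d\Big(a_i(\II)-\frac{|M_i|}{k}\Big)^+ .
\]
The terms with $p_i\in\{0,1\}$ vanish. For the others, Theorem~\ref{thm:coupling} shows that the density of $|M_i|$ given $\II$ is at most $|I_i-p_i|$. Consequently
\[
E\Big[\Big(a_i(\II)-\frac{|M_i|}{k}\Big)^+\,\Big|\,\II\Big]\le\frac k2\,|I_i-p_i|\,a_i(\II)^2 .
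\]
The conditional Jensen inequality and Lemma~\ref{lem:prekopa} give \eqref{eq:master}.
\end{proof}

\begin{theorem}\label{thm:conc}
Let $\phi$ be any cost, let $k=k(\phi)$, and let $\pp$ be feasible. There is an optimal coupling $\II$ with the following properties, for all $\lambda,t\ge0$.
\begin{enumerate}
\item If $f:\RR^d\to\RR$ is convex and $1$-Lipschitz for the Euclidean norm, then
\begin{equation}\label{eq:convex}
E\big[e^{\lambda(f(\II)-E[f(\II)])}\big]\le e^{k\lambda^2/2}.
\end{equation}
In particular, $\PP(f(\II)\ge E[f(\II)]+t)\le e^{-t^2/(2k)}$.
\item Suppose that changing coordinate $i$ changes $f:\{0,1\}^d\to\RR$ by at most $a_i$. Put $b=\max_ia_i$ and $v=\sum_ip_i(1-p_i)a_i^2$. If $v>0$, then
\[
\PP\big(|f(\II)-E[f(\II)]|\ge t\big)\le2\exp\Big(-\min\Big\{\frac{t^2}{16kv},\frac{t}{4kb}\Big\}\Big).
\]
\end{enumerate}
If $\phi$ is $M^\natural$-convex, the $\Sigma$-countermonotonic and negatively related coupling constructed in Theorem~\ref{thm:main} satisfies Points~1 and~2 with $k=2$, and also the following.
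\begin{enumerate}
\setcounter{enumi}{2}
\item If $f(\xx)=\max_{\ww\in\mathcal W}\langle\ww,\xx\rangle$ for a non-empty finite set $\mathcal W\subseteq[0,1]^d$, then
\[
E\big[e^{\lambda f(\II)}\big]\le\exp\big((e^\lambda-1)E[f(\II)]\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a cell $C$ with $\pp$ in the relative interior of $\conv C$, and let $\II$ be the Sampford vector of the indicator cost of $C$ and $\pp$. By Lemma~\ref{lem:cells}, $\II$ is optimal and the edges of $\conv C$ have Hamming length at most $k$. Hence \eqref{eq:master} holds. For the last part of the theorem, use instead the set $C^*$ from the proof of Theorem~\ref{thm:main}. Its indicator cost is $M^\natural$-convex, and \eqref{eq:master} holds with $k=2$.

For Point~1, let $\uu(\xx)$ be a subgradient of $f$ at $\xx$. Its norm is at most one, and $f(\xx)-f(\xx')\le\langle\uu(\xx),\xx-\xx'\rangle$. Applying \eqref{eq:master} to $\lambda f$ with the weights $\lambda|u_i(\xx)|$ gives \eqref{eq:convex}. Markov's inequality with $\lambda=t/k$ gives the tail bound.

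For Point~2, put $W(\xx)=\sum_i|x_i-p_i|a_i^2$, so that $E[W(\II)]=2v$. For $s\ge0$, the function $sW$ satisfies the hypothesis of Proposition~\ref{prop:master} with the weights $s|x_i-p_i|a_i^2$. Since $\sum_i|x_i-p_i|^3a_i^4\le b^2W(\xx)$, we obtain
\begin{equation}\label{eq:W}
E\big[e^{sW(\II)/2}\big]\le e^{2sv}\qquad\text{for }0\le s\le\frac1{kb^2}.
\end{equation}
Let $0\le\lambda\le1/(2kb)$ and write $D=f(\II)-E[f(\II)]$. By the Cauchy--Schwarz inequality, \eqref{eq:master} for $2\lambda f$, and \eqref{eq:W} with $s=4k\lambda^2$,
\[
E[e^{\lambda D}]\le E\big[e^{2\l D-2k\lambda^2W(\II)}\big]^{1/2}\,E\big[e^{2k\lambda^2W(\II)}\big]^{1/2}\le e^{4k\lambda^2v}.
\]
Apply Markov's inequality with $\lambda=\min\{t/(8kv),1/(2kb)\}$, and repeat the argument for $-f$.

For Point~3, choose $\ww\in\mathcal W$ as a function of $\II$ so that $f(\II)=\langle\ww,\II\rangle$. For $s\ge0$, the second bound of Lemma~\ref{lem:regret} gives
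\[
\min_{\xx}\{sf(\xx)+R(\xx)\}\ge\sum_{i\in\II}\min\{sw_i,M_i\}.
\]
Given $\II$, the margins in this sum are independent, and $\PP(M_i>u\mid\II)\ge e^{-u}$ for $u\ge0$. Thus
\[
E\big[e^{\min\{sw_i,M_i\}}\mid\II\big]=1+\int_0^{sw_i}e^u\,\PP(M_i>u\mid\II)\,du\ge1+sw_i\ge(1+s)^{w_i}.
\]
Lemma~\ref{lem:prekopa} now yields $E[(1+s)^{f(\II)}]\le e^{sE[f(\II)]}$. Take $s=e^\lambda-1$.
\end{proof}

\begin{remark}
The constant in \eqref{eq:convex} is optimal within a factor of four for every cost with an edge. Let $\{\xx,\xx'\}$ be an edge of length $k$ and let $\pp$ be its midpoint. The only optimal coupling is uniform on the edge. The $1$-Lipschitz linear function $\langle\xx-\xx',\cdot\,\rangle/\sqrt k$ then has variance $k/4$. Letting $\lambda\to0$ shows that no constant below $k/4$ can replace $k$ for all feasible $\pp$.
\end{remark}

\begin{remark}
For $\phi=0$ the components of $\II$ are independent, and Point~1 is the upper tail form of Talagrand's convex concentration inequality \cite{BLM}. We make no claim about the corresponding lower tail. For indicator costs, Points~1 and~2 apply to every $0/1$ polytope, with $k$ the largest Hamming length of its edges. Point~3 covers every increasing submodular $f$ with $f(\boldsymbol 0)=0$ and $f(\ee_i)\le1$, because such a function is the maximum of the linear functions given by its greedy vectors \cite{Fujishige}.
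\end{remark}

In \cite{CMMS}, extremal negative dependence is joined to independence by mixing the two distributions. Definition~\ref{def:sampford} gives an interpolation for every finite cost, with fixed marginals and an explicit bound on the distance from optimality.

\begin{proposition}
Let $\phi$ be finite, let $\pp\in(0,1)^d$, and let $\phi^*$ be the minimal expected cost in $\BBB_d(\pp)$. For $t\ge0$, let $\II^{(t)}\in\BBB_d(\pp)$ be the Sampford vector of $(t\phi,\pp)$. Then $\II^{(0)}$ has independent components, $E[\phi(\II^{(t)})]$ is non-increasing in $t$, and
\[
\phi^*\le E[\phi(\II^{(t)})]\le\phi^*+\frac dt\qquad(t>0).
\]
If $\phi$ is $M^\natural$-convex, every $\II^{(t)}$ is negatively related.
\end{proposition}

\begin{proof}
Let $V^{(t)}$ be the function \eqref{eq:V} for $t\phi$, and put $Z(t)=\int_{\RR^d}e^{-V^{(t)}}$. Independence at $t=0$ follows from $V^{(0)}(\yy)=\sum_i(y_i^+-p_iy_i)$. As in Lemma~\ref{lem:prekopa}, $\log Z$ is concave with derivative $E[\phi(\II^{(t)})]$, which proves the monotonicity.

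Averaging the terms of \eqref{eq:V} under an optimal coupling gives $V^{(1)}\ge-\phi^*$. Also, $V^{(t)}(t\yy)=tV^{(1)}(\yy)$. Hence
\[
t^{-d}e^{-t\phi^*}Z(t)=\int_{\RR^d}e^{-t(V^{(1)}+\phi^*)}
\]
is non-increasing for $t>0$. Its logarithmic derivative gives the upper bound, and the lower bound is the definition of $\phi^*$. If $\phi$ is $M^\natural$-convex, the edges of $t\phi$ are elementary. Negative relation then follows from Theorem~\ref{thm:coupling}, as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\bigskip
\noindent\emph{Correction of a misprint.} In the Cauchy--Schwarz display in the proof of Theorem~\ref{thm:conc}, the first factor should read $E\big[e^{2\lambda D-2k\lambda^2W(\II)}\big]^{1/2}$.

\end{document}
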